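# Total Positivity for Random Dirichlet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior distribution of the mean of a Dirichlet process increases stochastically with each observation. We ask when it also increases in likelihood ratio and, more generally, when it is totally positive of order $r$ as a function of an observation ranging over the real line. For a process with an almost surely finite mean, this happens if and only if both tail functions of the parameter measure take all their values in the Wallach set $\{0,1,\dots,r-2\}\cup[r-1,\infty)$. Thus only the outermost $r-1$ units of mass at each end matter. The same condition, imposed on each half-line, characterises the Pólya frequency laws of order $r$ among the two-sided generalised gamma convolutions. For $d$ simultaneous means, with a parameter of total mass $a>d+1$ not carried by a hyperplane, the density to the power $1/(a-d-1)$ is concave exactly when the convex hull of the support is a polytope with mass at least one at each vertex.

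**AMS Mathematics Subject Classifications (2020):** 62G99, 62F15, 60E15, 15B48.

**Key words:** Dirichlet process, generalised gamma convolution, log-concavity, monotone likelihood ratio, Pólya frequency function, stochastic equation, total positivity, Wallach set.

## 1. Introduction and Summary

The mean is the most studied functional of Ferguson's (1973) Dirichlet process. Much is known about its distribution for a fixed parameter; see Cifarelli and Regazzini (1990), Regazzini et al. (2002), Hjort and Ongaro (2005) and the survey by James et al. (2008). This paper concerns the way in which that distribution responds to data.

Let $\mu=aQ_0$ be a finite measure on the line with total mass $a>0$. Let $Q\sim\mathrm{Dir}(\mu)$ and $\theta=\theta(\mu)=\int y\,\mathrm dQ(y)$. We always assume

$$\int\log(1+|y|)\,\mathrm d\mu(y)<\infty, \tag{1.1}$$

which is the condition for $\theta$ to exist (Feigin and Tweedie, 1989). Hjort and Ongaro (2005) base much of their analysis on the stochastic equation $\theta=_d BY+(1-B)\theta$, where $B\sim\mathrm{Beta}(1,a)$, $Y\sim Q_0$ and $\theta$ are independent on the right. Fixing $Y=y$ gives the Markov kernel

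$$K_\mu(y,\cdot)=\mathcal L\{By+(1-B)\theta\}=\mathcal L\{\theta(\mu+\delta_y)\},\qquad y\in\mathbb R. \tag{1.2}$$

This is the posterior law of the mean after observing $y$, and we call it the *updating kernel*. Earlier observations can be absorbed into $\mu$.

The law (1.2) is plainly stochastically increasing in $y$. Does a larger observation also raise the posterior odds of every larger value of $\theta$ against every smaller one? This monotone likelihood ratio property is total positivity of order two. Total positivity of order $r$ implies more: if a bounded function $\psi$ has at most $r-1$ sign changes, then its posterior expectation has no more sign changes in $y$ than $\psi$ has (Karlin, 1968, Ch. 5). We determine the exact order of total positivity of $K_\mu$ for every $\mu$ satisfying (1.1). The answer involves

$$W_r=\{0,1,\dots,r-2\}\cup[r-1,\infty),$$

the Wallach or Gindikin set of the $r\times r$ complex Hermitian matrices (Faraut and Korányi, 1994).

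We have not found this question in the literature, but some cases reduce to classical facts. If $\mu$ is a sum of unit atoms, the densities involved are the B-splines of Curry and Schoenberg (1966), whose total positivity is well known. If $\mu=a\delta_0$, the kernel is essentially $(y-x)_+^{a-1}$. This is totally positive of order $r$ when $a\in W_r$ (Karlin, 1964) and only then (Khare, 2020). Composing such kernels covers the finitely supported $\mu$ in which *every* atom has its mass in $W_r$. It says nothing once $\mu$ has a diffuse part or an atom of mass below one.

Section 2 states the main theorem. Section 3 proves that its tail condition is necessary, by removing extreme atoms one unit at a time. Section 4 proves sufficiency. There we express Wronskians of posterior densities as Hankel determinants of a gamma convolution, and find the sign of these from an auxiliary Markov chain. Section 5 treats posterior distributions, Pólya frequency functions in Thorin's class, and several simultaneous means.

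Several tools are borrowed. These include the gamma form of the stochastic equation, the total positivity of squared Bessel transitions, Pólya's Wronskian recursion and Prékopa's theorem; each is credited where it is used. The contribution is the set of necessary and sufficient conditions in Theorems 1–3. In particular, enough mass at the extremes compensates for an arbitrary measure in between.

## 2. The Order of Total Positivity of the Updating Kernel

A Markov kernel $K$ on the line is *totally positive of order $r$*, or $\mathrm{TP}_r$, if for all $s\le r$ and $y_1<\dots<y_s$ the signed measure $\det[K(y_j,\mathrm dx_i)]_{i,j\le s}$ is nonnegative on $\{x_1<\dots<x_s\}$. For continuous densities this is the usual pointwise condition. A random variable $X$, or its density, is $\mathrm{PF}_r$ if the kernel $y\mapsto\mathcal L(X+y)$ is $\mathrm{TP}_r$. In particular $\mathrm{PF}_2$ means log-concave.

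We use the following facts from Karlin (1968, Chs. 1–3). By the *composition formula*, a determinant of a composed kernel is the integral, over ordered intermediate points, of the product of the two corresponding determinants. Hence $\mathrm{TP}_r$ is preserved by composition and $\mathrm{PF}_r$ by convolution. Both are also preserved by weak limits. The kernel $\exp\{u(x)v(y)\}$, with $u$ and $v$ strictly increasing, has strictly positive determinants of all orders. The indicator of $x<y$ has nonnegative ones.

Let $G_\alpha$ denote a gamma variable with shape $\alpha$ and unit scale. Put $X(\mu)=G_a\theta(\mu)$, with independent factors. The Cifarelli–Regazzini identity, which is (2.5) in Hjort and Ongaro (2005), reads

$$\mathrm E\,e^{-pX(\mu)}=\mathrm E(1+p\theta)^{-a}=\Phi_\mu(p):=\exp\Big\{-\int\log(1+py)\,\mathrm d\mu(y)\Big\}. \tag{2.1}$$

It holds for imaginary $p$, and for all small $p$ if the support is bounded. Adding measures therefore corresponds to adding independent variables, and $X(\alpha\delta_y)=yG_\alpha$. We write $|\mu|$ for total mass, and $\mu^c$ for the image of $\mu$ under $y\mapsto y-c$. Thus $X(\mu^c)=_dG_a(\theta-c)$.

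**THEOREM 1.** *Let $\mu$ be a finite nonzero measure satisfying* (1.1), *and let $r\ge2$ be an integer. The following are equivalent:*

(i) *the updating kernel $K_\mu$ is $\mathrm{TP}_r$;*

(ii) *$G_a(\theta-c)$ is $\mathrm{PF}_r$ for every real $c$;*

(iii) *$\mu(-\infty,t)\in W_r$ and $\mu(t,\infty)\in W_r$ for every real $t$.*

The proof occupies Sections 3 and 4.

*Remarks.* (1) For $r=2$, condition (iii) says that the support is bounded and that both of its endpoints carry mass at least one.

(2) The measure $(r-1)(\delta_0+\delta_1)+\nu$ satisfies (iii) for every finite measure $\nu$ on $[0,1]$.

(3) The kernel is totally positive of all orders if and only if $\mu$ is a finite sum of unit atoms, repetitions allowed. This characterises the Bayesian bootstrap among Dirichlet processes.

(4) Log-concavity of $\theta$ is not enough. If $Q_0$ is the $\mathrm{Beta}(\frac12,\frac12)$ law, then $\theta\sim\mathrm{Beta}(a+\frac12,a+\frac12)$ (Hjort and Ongaro, 2005, Section 2). This is log-concave for $a\ge\frac12$, yet $K_\mu$ is not $\mathrm{TP}_2$ for any $a$.

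We shall need one algebraic identity. Put $\Delta(v)=\prod_{i<j}(v_j-v_i)$ and $\varepsilon_s=(-1)^{s(s-1)/2}$. Given $v_1,\dots,v_s$, let

$$R_j(p)=\prod_{i\le s,\ i\ne j}(1+pv_i),\qquad j=1,\dots,s. \tag{2.2}$$

Cauchy's determinant formula gives

$$\det[R_j(p_i)]=\varepsilon_s\Delta(p)\Delta(v). \tag{2.3}$$

Equivalently, the coefficient matrix of $R_1,\dots,R_s$ in the basis $1,p,\dots,p^{s-1}$ has determinant $\varepsilon_s\Delta(v)$.

## 3. Gamma Convolutions and Necessity of the Tail Condition

We begin with a convenient form of a standard criterion.

**PROPOSITION 1.** *Let $g$ be an integrable function with integral one and with bounded derivatives of all orders. Then $g$ is a $\mathrm{PF}_r$ probability density if and only if*

$$\det[(-1)^{j-1}g^{(j-1)}(w_i)]_{i,j\le s}\ge0\quad\text{for all } s\le r\text{ and }w_1<\dots<w_s. \tag{3.1}$$

*Proof.* For necessity, divide $\det[g(w_i-t_j)]$ by $\Delta(t)$ and let all $t_j$ tend to zero.

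Conversely, assume (3.1). The case $s=1$ gives $g\ge0$. A nonzero integrable function on the line solves no homogeneous linear differential equation with constant coefficients. Hence $g,\dots,g^{(s-1)}$ are linearly independent, and the determinant in (3.1) is not identically zero.

Let $\gamma$ be a centred normal density and put $k(w,t)=(g*\gamma)(w-t)$. The Wronskian in $w$ of $\gamma(w-w_1),\dots,\gamma(w-w_s)$ is a positive multiple of $\Delta(w_1,\dots,w_s)$. The composition formula therefore gives

$$\det[\partial_w^{i-1}\partial_t^{j-1}k(w,t)]_{i,j\le s}>0\qquad\text{for all }w,t\text{ and all }s\le r.$$

A smooth kernel with this property is $\mathrm{TP}_r$ (Karlin, 1968, Ch. 2, Theorem 2.6). Now let the variance of $\gamma$ tend to zero. □

*Proof that* (i) *implies* (ii). Fix $c$. The kernel $x\mapsto\mathcal L\{(x-c)G_{a+1}\}$ sends $x<c$, $x=c$ and $x>c$ to the negative half-line, zero and the positive half-line respectively. On each half-line it has the exponential form of Section 2, up to positive factors. It is thus totally positive of all orders. By (2.1),

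$$G_{a+1}\{\theta(\mu+\delta_y)-c\}=_dX(\mu^c)+(y-c)G_1.$$

This is the conditional version of equation (3.3) of Hjort and Ongaro (2005).

Let $g$ be the density of $X(\mu^c)$ plus an independent centred normal variable. By composition, $k(w,y)=\mathrm E\,g\{w-(y-c)G_1\}$ is $\mathrm{TP}_r$. Its $j$th derivative in $y$ at $y=c$ is $(-1)^jj!\,g^{(j)}(w)$. Dividing $\det[k(w_i,y_j)]$ by $\Delta(y)$ and letting all $y_j$ tend to $c$ gives (3.1). So $g$ is $\mathrm{PF}_r$, and we let the normal variance tend to zero. □

The next step works for infinite measures too. Thorin's class of two-sided generalised gamma convolutions (Bondesson, 1992, Ch. 7) consists of the laws with

$$\mathrm E\,e^{-pX}=\exp\Big[-mp+\tfrac12\sigma^2p^2-\int\big\{\log(1+py)-py\,I\{|y|\le1\}\big\}\,\mathrm d\mu(y)\Big] \tag{3.2}$$

for imaginary $p$. Here $\mu$ is a measure on $\mathbb R\setminus\{0\}$ with $\int\log(1+y^2)\,\mathrm d\mu<\infty$.

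**PROPOSITION 2.** *If the law* (3.2) *is $\mathrm{PF}_r$, then $\mu(t,\infty)$ and $\mu(-\infty,-t)$ belong to $W_r$ for all $t>0$.*

*Proof.* By reflection it suffices to treat the right tail. We use induction on $r$, the case $W_1=[0,\infty)$ being trivial. Let $r\ge2$ and $\mu(0,\infty)>0$, and let $u\le\infty$ be the supremum of the support of $\mu$. After adding a normal variable we may assume $\sigma>0$. The density $g$ is then positive, with bounded and integrable derivatives.

The function $M(\beta)=\mathrm E\,e^{\beta X}$ is finite for $0<\beta<1/u$ and infinite for $\beta>1/u$. Since $g$ is log-concave, $-g'/g$ increases to a limit in $(0,\infty]$, and this limit is the abscissa of convergence of $M$. Hence $u<\infty$, and

$$g(w+L)/g(L)\to e^{-w/u}\quad\text{as }L\to\infty.$$

Take $s\le r-1$ and $t_1<\dots<t_s$. For large $L$, the functions $g(w+L)/g(L)$, $g(w-t_1),\dots,g(w-t_s)$ have a nonnegative determinant at any $s+1$ increasing points. Let $L\to\infty$, and then let the points coalesce at zero. This shows that $e^{-w/u},g(w-t_1),\dots,g(w-t_s)$ have a nonnegative Wronskian at zero. Row operations reduce this Wronskian to

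$$u^{-s}\det[g_1^{(i-1)}(-t_j)]_{i,j\le s},\qquad\text{where } g_1=g+ug'.$$

Reversing the order of the points $-t_j$ shows that $g_1$ satisfies (3.1) up to order $r-1$. Thus $g_1$ is a $\mathrm{PF}_{r-1}$ probability density.

For $0<\beta<1/u$, integration by parts gives

$$(1-\beta u)M(\beta)=\int e^{\beta w}g_1(w)\,\mathrm dw\ \ge\ \int e^{-|w|/u}g_1(w)\,\mathrm dw>0.$$

On the other hand, $\log M(\beta)/\log\{1/(1-\beta u)\}\to\mu\{u\}$ as $\beta\uparrow1/u$. This follows from dominated convergence on $(u/2,u]$, since the rest of the exponent in (3.2) stays bounded. Consequently $\mu\{u\}\ge1$.

It follows that $g_1$ is of the form (3.2) with measure $\mu-\delta_u$. By induction, $\mu(t,\infty)\in1+W_{r-1}\subset W_r$ for $0<t<u$. For $t\ge u$ the tail is zero. □

Applying Proposition 2 to $X(\mu^c)$ for every $c$ shows that (ii) implies (iii).

## 4. Wronskians and Sufficiency of the Tail Condition

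We first treat finitely supported measures with the observations in a special position. An exchange identity then gives the general case.

### 4.1. DERIVATIVES OF THE DENSITY

The relation $\Pr\{\theta(\kappa)\le x\}=\Pr\{X(\kappa^x)\le0\}$ goes back to Hannum et al. (1981), and underlies the inversion formulae of Regazzini et al. (2002). We need its differentiated form.

**PROPOSITION 3.** *Let $\kappa$ be finitely supported with total mass $b$, and let $k\ge0$ be an integer. On the open set where $b-\kappa\{x\}>k+1$, the variable $\theta(\kappa)$ has a $C^k$ density $f$, and*

$$f^{(k)}(x)=(b-1)(b-2)\cdots(b-k-1)\,J_k(x),\qquad J_k(x)=\frac1{2\pi}\int_{-\infty}^\infty(it)^k\,\Phi_{\kappa^x}(it)\,\mathrm dt. \tag{4.1}$$

*Here $J_k(x)$ is the $k$th derivative at zero of the density of $X(\kappa^x)$.*

*Proof.* Write $\Phi=\Phi_{\kappa^x}(p)=\prod_z\{1+p(z-x)\}^{-\kappa\{z\}}$. On a compact interval $[x_1,x_2]$ in the stated set we have $|\Phi_{\kappa^x}(it)|\le C(1+|t|)^{-m}$ for some $m>k+1$. Hence $J_0,\dots,J_k$ are continuous there, and the last assertion is Fourier inversion.

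Logarithmic differentiation gives $\partial_x\Phi=p(p\partial_p+b)\Phi$, so that

$$\partial_x(p^{j-1}\Phi)=\partial_p(p^{j+1}\Phi)+(b-j-1)p^j\Phi.$$

Put $p=it$ and integrate over $x_1\le x\le x_2$ and $|t|\le T$. For $j\le k$ the first term on the right contributes nothing as $T\to\infty$. For $1\le j\le k$ we obtain $J_{j-1}'=(b-j-1)J_j$. For $j=0$, the inversion formula for distribution functions gives

$$\Pr\{X(\kappa^{x_2})\le0\}-\Pr\{X(\kappa^{x_1})\le0\}=(b-1)\int_{x_1}^{x_2}J_0(x)\,\mathrm dx.$$

Thus $f=(b-1)J_0$, and (4.1) follows. □

### 4.2. A HANKEL DETERMINANT INEQUALITY

The Markov chain in the next proof is a squared Bessel process whose dimension changes in steps. The total positivity of its transitions is an instance of the theorem of Karlin and McGregor (1959), and can here be seen directly. The chain lets us add gamma variables of arbitrarily small shape by totally positive operations, although convolution with such variables is not even $\mathrm{TP}_2$.

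**PROPOSITION 4.** *Let $s\ge1$ and let $\kappa$ be finitely supported, with $\kappa(\mathbb R\setminus\{0\})>2s-1$. Suppose that each of $(-\infty,0)$ and $(0,\infty)$ has mass greater than $s-1$, and that on each of them the $s-1$ outermost atoms have mass one. Then the density $q$ of $X(\kappa)$ satisfies*

$$\varepsilon_s\det[q^{(k+l)}(0)]_{k,l=0}^{s-1}>0.$$

*Proof.* Write the restriction of $\kappa$ to $(0,\infty)$ as

$$\kappa_+=\rho+\delta_{v_2}+\dots+\delta_{v_s},\qquad\rho=\sum_{k=1}^m\alpha_k\delta_{t_k},$$

where $v_s>\dots>v_2>v_1=t_1>\dots>t_m>t_{m+1}=0$. Put $h_k=t_k-t_{k+1}$ and $A_k=\alpha_1+\dots+\alpha_k$.

Consider a chain with $m$ steps. At step $k$, from state $w\ge0$, draw $N$ from the Poisson law with mean $w/h_k$ and move to $h_kG_{A_k+N}$. This step changes a Laplace transform $L(p)$ into

$$(1+h_kp)^{-A_k}\,L\{p/(1+h_kp)\}.$$

For $j=1,\dots,s$, start the chain from $(v_j-v_1)G_1$. By induction, the transform after $k$ steps is

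$$\frac{1+(v_1-t_{k+1})p}{1+(v_j-t_{k+1})p}\prod_{i\le k}\{1+(t_i-t_{k+1})p\}^{-\alpha_i}.$$

The final state therefore has a density $e_j^+$ with transform

$$\frac{1+v_1p}{1+v_jp}\,\Phi_\rho(p)=R_j^+(p)\,\Phi_{\kappa_+}(p), \tag{4.2}$$

where the $R_j^+$ are the polynomials (2.2) for $v^+=(v_1,\dots,v_s)$.

The first Poisson count is geometric, with probabilities $(1-\pi_j)\pi_j^n$, where $0=\pi_1<\dots<\pi_s$. The matrix $[\pi_j^n]$ has nonnegative minors, and the minor with $n=0,\dots,s-1$ is positive. All later gamma and Poisson transitions have strictly positive determinants, being of exponential form in $n\log w$. The composition formula gives

$$\det[e_j^+(w_i)]_{i,j\le s}>0\quad\text{for }0<w_1<\dots<w_s. \tag{4.3}$$

Moreover, $e_j^+$ is a mixture of gamma densities with a common scale and shapes $|\rho|+n$. So it is continuous on $(0,\infty)$, bounded on $[1,\infty)$, and $O(w^{|\rho|-1})$ at zero.

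Apply the same construction to the reflected negative part of $\kappa$, obtaining $v^-$, $R_j^-$ and $e_j^-$. For polynomials $R$ of degree at most $2s-2$, put

$$\langle R\rangle=\frac1{2\pi}\int R(it)\Phi_\kappa(it)\,\mathrm dt. \tag{4.4}$$

The integral converges absolutely, and $\langle p^k\rangle=q^{(k)}(0)$.

By (4.2), the difference of independent variables with densities $e_i^+$ and $e_j^-$ has transform $R_i^+(p)R_j^-(-p)\Phi_\kappa(p)$. The two measures $\rho$ have combined mass greater than one. The bounds above and dominated convergence then show that $\int_0^\infty e_i^+(w+x)e_j^-(w)\,\mathrm dw$ is continuous in $x\ge0$. Fourier inversion at zero yields

$$\langle R_i^+(p)R_j^-(-p)\rangle=\int_0^\infty e_i^+(w)e_j^-(w)\,\mathrm dw.$$

The matrix on the right has a positive determinant, by (4.3) and the composition formula. By (2.3), the matrix on the left has determinant $\Delta(v^+)\Delta(v^-)\,\varepsilon_s\det[\langle p^{k+l}\rangle]$. □

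### 4.3. OBSERVATIONS IN SPECIAL POSITION

We pass from Wronskians to determinants by the recursion of Pólya (1922). Some care is needed because our Wronskians vanish identically near the ends of the support.

**PROPOSITION 5.** *Let $r\ge2$ and $z_1<\dots<z_{2r-1}$. Let $\nu\ne0$ be finitely supported in $(z_{r-1},z_{r+1})\setminus\{z_r\}$, with atoms of mass at most one. Put $\lambda=\nu+\sum_{i>r}\delta_{z_i}$, and let $\phi_j$ be the density of $K_\lambda(z_j,\cdot)$ for $j=1,\dots,r$. Then*

$$\det[\phi_j(x_i)]_{i,j\le r}\ge0\quad\text{for }x_1<\dots<x_r.$$

*Proof.* Put $\Lambda_s=\lambda+\sum_{j\le s}\delta_{z_j}$, and let $Z$ be the support of $\Lambda_r$. Each $\lambda+\delta_{z_j}$ has total mass $b=|\nu|+r$ and atoms of mass at most one. By Proposition 3, the $\phi_j$ are $C^{r-2}$ on the line and $C^{r-1}$ off $Z$.

For $j\ge s$, let $g_{s,j}$ be the Wronskian of $\phi_1,\dots,\phi_{s-1},\phi_j$. Put $\tau_s=g_{s,s}$ and $\tau_0=1$. For $s\le r-1$ let $I_s=(z_s,z_{2r-s})$; these intervals decrease with $s$. We claim that

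(a) for $s\le r-1$, $\tau_s>0$ on $I_s$;

(b) for $s\le r-1$, every $g_{s,j}$ vanishes outside $I_s$;

(c) $\tau_r\ge0$ off $Z$.

Let $x\in I_s$. The $s$ lowest atoms of $\Lambda_s$ are unit atoms to the left of $x$, and its $s$ highest are unit atoms to the right. So $\kappa=\Lambda_s^x$ satisfies the assumptions of Proposition 4. With $R_j$ as in (2.2) for $v_i=z_i-x$, the transform (2.1) of $(\lambda+\delta_{z_j})^x$ is $R_j\Phi_\kappa$. By (4.1), (4.4) and (2.3), there is a constant $C_s>0$ with

$$\tau_s(x)=C_s\det[\langle p^{i-1}R_j\rangle]_{i,j\le s}=C_s\,\Delta(z_1,\dots,z_s)\,\varepsilon_s\det[\langle p^{k+l}\rangle]_{k,l=0}^{s-1}>0.$$

This proves (a). Since $|\Lambda_r|>2r-1$, the same argument gives $\tau_r(x)>0$ if $x\notin Z$ and $\Lambda_r$ has mass greater than $r-1$ on each side of $x$.

Suppose instead that $x\notin Z$ and that one side of $x$ has $\Lambda_r$-mass $k\le r-1$. That mass consists of $k$ unit atoms. We show that the matrix $[\phi_j^{(i-1)}(x)]_{i,j\le r}$ has rank at most $k$.

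If it is the left side, then $\phi_j$ vanishes near $x$ for $j>k$. If it is the right side, then each $X((\lambda+\delta_{z_j})^x)$ is a sum of $k$ exponential variables minus an independent nonnegative variable. The means of the exponentials are the distinct numbers $z_i-x$ with $i\ge2r-k$, whatever $j$ is. On $(0,\infty)$ the $r$ densities are therefore combinations of the same $k$ exponential functions. These densities are $C^{r-1}$ on the line, so their vectors of derivatives at zero span a space of dimension at most $k$. Formula (4.1) gives the rank bound.

The rank bound completes (c). It also gives (b) off $Z$, and hence everywhere by continuity.

We now prove, by downward induction on $s\le r-1$, that

$$\det[g_{s,j}(x_i)]_{s\le i,j\le r}\ge0\quad\text{for }x_s<\dots<x_r. \tag{4.5}$$

By (b) we may assume that all the points lie in $I_s$. Jacobi's identity for Wronskians gives

$$(g_{s,j}/\tau_s)'=\tau_{s-1}\,g_{s+1,j}/\tau_s^2,\qquad j>s. \tag{4.6}$$

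For $s=r-1$ this holds on $I_s\setminus Z$. By (c), the continuous function $g_{r-1,r}/\tau_{r-1}$ is then nondecreasing on $I_{r-1}$, which is (4.5).

For $s\le r-2$, identity (4.6) holds on all of $I_s$. Divide row $i$ of (4.5) by $\tau_s(x_i)$, so that the first column consists of ones, and subtract consecutive rows. The determinant becomes

$$\int_{x_s}^{x_{s+1}}\!\!\cdots\int_{x_{r-1}}^{x_r}\det[g_{s+1,j}(t_i)]_{s<i,j\le r}\prod_{i>s}\frac{\tau_{s-1}(t_i)}{\tau_s(t_i)^2}\;\mathrm dt_r\cdots\mathrm dt_{s+1}.$$

This is nonnegative by the induction hypothesis. The case $s=1$ of (4.5) is the proposition. □

### 4.4. EXCHANGING OBSERVATIONS WITH ATOMS OF THE PRIOR

*Proof that* (iii) *implies* (i). Suppose first that $a<r-1$. Then (iii) makes $\mu$ a sum of unit atoms, and we add these one at a time, starting from the identity kernel $K_0$. For any $\kappa$, the kernel $K_{\kappa+\delta_z}$ is $K_\kappa$ followed by

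$$x\mapsto\mathcal L\{z+V(x-z)\},\qquad V\sim\mathrm{Beta}(|\kappa|+1,1).$$

This last kernel fixes $z$ and preserves each side of $z$. For $x>z$ its density at $w$ is $I\{z<w<x\}$ times a function of $w$ and a function of $x$, and symmetrically for $x<z$. It is thus totally positive of all orders, and so is $K_\mu$.

Now let $a\ge r-1$. Since $W_r\subset W_s$ for $s\le r$, it suffices to treat determinants of size exactly $r$. Note that (iii) forces $\mu$ to have bounded support. Fix $y_1<\dots<y_r$ and put

$$\Lambda=\mu+\sum_{j=1}^r\delta_{y_j},\qquad D(\mathrm dx)=\det[K_\mu(y_j,\mathrm dx_i)]\big/\Delta(y).$$

Then $D$ is an antisymmetric signed measure on $\mathbb R^r$ with compact support. We must show that $\Delta(x)D(\mathrm dx)\ge0$. By (2.1) and (2.3), for small $p_1,\dots,p_r$,

$$\int\prod_{i=1}^r(1+p_ix_i)^{-(|\Lambda|-r+1)}\,D(\mathrm dx)=\frac1{\Delta(y)}\det\Big[\frac{\Phi_\mu(p_i)}{1+p_iy_j}\Big]=\varepsilon_r\Delta(p)\prod_{i=1}^r\Phi_\Lambda(p_i). \tag{4.7}$$

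Expanding in powers of the $p_i$ shows that each moment of $D$ is a continuous function of finitely many moments of $\Lambda$. In particular, $D$ depends on $\Lambda$ alone. It does not matter which $r$ distinct unit atoms of $\Lambda$ are regarded as the observations.

By (iii), the function $\min\{\mu(-\infty,t),r-1\}$ is integer valued. So the lowest $r-1$ units of mass of $\mu$ form a sum of unit atoms, possibly coincident. Therefore

$$\sum_z\lfloor\Lambda\{z\}\rfloor\ge2r-1.$$

The measure $\Lambda$ also satisfies (iii), so its lowest $r-1$ units and its highest $r-1$ units are sums of unit atoms. Removing these leaves an atom of mass at least one. Hence

$$\Lambda=\nu+\sum_{i=1}^{2r-1}\delta_{z_i},\qquad z_1\le\dots\le z_{2r-1},$$

where $\nu\ge0$ is carried by $[z_{r-1},z_{r+1}]$.

Replace $z_i$ by $z_i+(i-r)/n$, and choose $\nu_n\to\nu$ weakly so that the assumptions of Proposition 5 hold. The resulting measures $\Lambda_n$ converge weakly to $\Lambda$, with uniformly bounded supports. Let $D_n$ be the determinant measure of Proposition 5, divided by the Vandermonde product of its $r$ observations. Then $\Delta(x)D_n(\mathrm dx)\ge0$, and by (4.7) the moments of $D_n$ converge to those of $D$.

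It follows that $\int P\Delta\,\mathrm dD\ge0$ for every polynomial $P$ that is nonnegative on a cube containing all the supports. The Weierstrass approximation theorem gives $\Delta(x)D(\mathrm dx)\ge0$. This completes the proof of Theorem 1. □

When $\Lambda$ is a sum of distinct unit atoms, $\Delta(x)D(\mathrm dx)$ is proportional to the eigenvalue distribution of an $r\times r$ corner of a uniformly rotated Hermitian matrix with those atoms as eigenvalues. Olshanski (2013) expressed that distribution as a determinant of B-splines. The argument above gives positivity for fractional and diffuse masses, where this matrix model is not available.

## 5. Posterior Distributions and Other Consequences

### 5.1. THE EFFECT OF EARLIER OBSERVATIONS

After observations $x_1,\dots,x_n$, the parameter is $\mu_n=aQ_0+\sum_i\delta_{x_i}$, and $K_{\mu_n}$ describes the effect of one more observation. Let $l$ and $u$ be the infimum and supremum of the support of $Q_0$.

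**PROPOSITION 6.** *Let $r\ge2$. If at least $r-1$ of the observations satisfy $x_i\le l$ and at least $r-1$ satisfy $x_i\ge u$, then $K_{\mu_n}$ is $\mathrm{TP}_r$. If $Q_0$ has no atoms, this condition is also necessary.*

*Proof.* Let $k$ be the number of $x_i\le l$. The tail $\mu_n(-\infty,t)$ is an integer for $t\le l$ and exceeds $k$ for $t>l$. So it lies in $W_r$ if $k\ge r-1$. If $Q_0$ has no atoms, the tail tends to $k$ as $t\downarrow l$, and so leaves $W_r$ if $k\le r-2$. The right tail is treated in the same way, and Theorem 1 applies. □

For scores on a bounded scale, the monotone likelihood ratio property therefore holds once both extreme scores have been seen, whatever the Dirichlet prior on that scale. With a normal base measure it fails at every sample size.

The failure is not confined to outlying observations. The proof that (i) implies (ii) at a point $c$ uses only values of $y$ near $c$. Suppose that $\mu$ violates (iii) for $r=2$ and that $c$ is interior to the convex hull of its support. By Proposition 2, $X(\mu^c)$ is not $\mathrm{PF}_2$. Every neighbourhood of $c$ then contains two observations whose posteriors are not ordered in likelihood ratio.

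### 5.2. PÓLYA FREQUENCY FUNCTIONS IN THORIN'S CLASS

Schoenberg (1951) showed that the laws which are $\mathrm{PF}_r$ for all $r$ are those of the form (3.2) with integer-valued $\mu$. Within Thorin's class we can now describe each finite order.

**THEOREM 2.** *Let $r\ge2$. The law* (3.2) *is $\mathrm{PF}_r$ if and only if $\mu(t,\infty)$ and $\mu(-\infty,-t)$ belong to $W_r$ for all $t>0$.*

*Proof.* Necessity is Proposition 2. For sufficiency, let $\mu_\eta$ be the restriction of $\mu$ to $(\eta,\infty)$, where $\eta>0$. The finite measure $\mu_\eta+(r-1)\delta_0$ satisfies (iii), and the atom at zero does not affect (2.1). By Theorem 1, $X(\mu_\eta)$ is $\mathrm{PF}_r$. The same holds for the restriction to $(-\infty,-\eta)$. As $\eta\downarrow0$, the law (3.2) is the weak limit of independent sums of these two variables, a normal variable and a constant. □

For example, an independent sum $G_{r-1}+\sum_{j\le n}y_jG_{\alpha_j}$ with $0\le y_j\le1$ is $\mathrm{PF}_r$ for all shapes $\alpha_j>0$. The case of a single atom in Theorem 2 is the result of Karlin (1964) and Khare (2020). The case $r=2$ belongs to the older study of log-concave infinitely divisible laws, for which see Yamazato (1982), and we claim no priority for it.

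### 5.3. THE MULTIDIMENSIONAL CASE

Now let $\mu$ be a measure on $\mathbb R^d$, so that $\theta$ is a vector of $d$ random means. If $\mu$ consists of finitely many atoms, all of mass at least one, the Dirichlet density is log-concave, and so is the density of $\theta$. See Karlin et al. (1986) for such spline densities and Choudhuri (1998) for the Bayesian bootstrap. It turns out that only the vertices need this much mass.

**THEOREM 3.** *Let $\mu$ be a finite measure on $\mathbb R^d$ satisfying* (1.1), *not carried by a hyperplane, and with total mass $a>d+1$. Let $C$ be the closed convex hull of its support. The following are equivalent:*

(a) *$C$ is a polytope, and $\mu$ gives mass at least one to each vertex;*

(b) *$(G_a,G_a\theta)$ has a log-concave density, where $G_a$ is independent of $\theta$;*

(c) *$\theta$ has a density $f$ such that $\{f>0\}$ is convex and $f^{1/(a-d-1)}$ is concave on it;*

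(d) *the image of $\mu$ under each linear functional has a $\mathrm{TP}_2$ updating kernel.*

*Proof.* Assume (a), and suppose first that $\mu=\sum_i\delta_{z_i}+\sum_{j\le n}\alpha_j\delta_{y_j}$, where the $z_i$ are the vertices and $y_j\in C$. Write $\hat y=(1,y)$, and let $\hat C$ be the cone generated by the $\hat z_i$. For $\xi=(\xi_0,\dots,\xi_d)$, let $h_0(\xi)$ be the volume of the fibre

$$\Big\{t\ge0:\ \sum_it_i\hat z_i=\xi\Big\}$$

within the affine space defined by this linear constraint. The function $h_0$ is log-concave by the Brunn–Minkowski inequality. It also satisfies $h_0(\xi+\zeta)\ge h_0(\xi)$ for $\zeta\in\hat C$, because a translate of the fibre over $\xi$ lies in the fibre over $\xi+\zeta$.

The vector $(G_a,G_a\theta)$ is a sum of independent gamma multiples of the $\hat z_i$ and $\hat y_j$. Its density is therefore proportional to $e^{-\xi_0}h(\xi)$, where

$$h(\xi)=\int_{\mathbb R^n}h_0\Big(\xi-\sum_je^{\eta_j}\hat y_j\Big)\exp\Big(\sum_j\alpha_j\eta_j\Big)\,\mathrm d\eta.$$

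The logarithmic coordinates used here are familiar from the theory of unconditional convex bodies (Bollobás and Leader, 1995). Since $\hat y_j\in\hat C$, the argument of $h_0$ is a concave function of $(\xi,\eta)$ in the order defined by $\hat C$. As $h_0$ is log-concave and increasing in that order, the integrand is jointly log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so (b) holds.

For general $\mu$ satisfying (a), approximate $\mu-\sum_i\delta_{z_i}$ by finitely supported measures on $C$. By (2.1) the corresponding vectors converge in law. A weak limit of log-concave laws is log-concave, and it has a log-concave density if it is not carried by a hyperplane (Borell, 1975). Thus (a) implies (b).

Put $k=a-d-1>0$. By independence, $\theta$ has density $f$ exactly when $(G_a,G_a\theta)$ has density $e^{-\xi_0}H(\xi)$, where

$$H(t,tx)=t^kf(x)/\Gamma(a).$$

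A positive function that is homogeneous of degree $k$ on an open convex cone is log-concave if and only if its $k$th root is concave. By homogeneity, it is enough to check the latter on the slice $t=1$. Hence (b) and (c) are equivalent.

Under (b), every linear function of $(G_a,G_a\theta)$ is log-concave. So each one-dimensional image of $\mu$ satisfies condition (ii) of Theorem 1 with $r=2$, which gives (d).

Under (d), Theorem 1 shows that every one-dimensional image of $\mu$ has bounded support, with mass at least one at both ends. Hence $C$ is compact and each of its exposed points has mass at least one. There are only finitely many such points. By Straszewicz's theorem $C$ is their convex hull, and (a) follows. □

Suppose that the support of the base measure lies in the convex hull of the data, and that the posterior parameter has mass $a+n>d+1$ and is not carried by a hyperplane. Then Theorem 3 applies to the posterior, so all highest posterior density regions for the vector of means are convex. By the inequality of Caplin and Nalebuff (1991) for densities with a concave power, every closed half-space containing the posterior expectation then has posterior probability at least $\{1-1/(a+n)\}^{a+n-1}>1/e$.
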